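\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Cost of Strongly Convex Finite-Sum Optimization\\
for All Batch Prices and All Batch Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex finite-sum minimization when every batch of samples has its own price, or when batches come from an arbitrary distribution. We show that the optimal total cost is governed by a one-shot problem: estimating the mean of $n$ vectors with the same access. Let $C(p)$ be the cost of doing so with relative mean squared error $p$, and put $W=C(0)$ and $H=\sup_p\sqrt p\,C(p)$. In every such model, the optimal cost at condition number $\kappa$ is $W+H\sqrt\kappa$ up to logarithmic factors. The classical $n+\sqrt{n\kappa}$ is a special case. The upper bound is attained by a variance reduction method with nested snapshots and random batch sizes. The lower bound holds for all randomized algorithms, already on quadratics. It uses a new hard instance in which the links of the usual chain are hidden in tensor products of vectors, instead of being assigned to subsets of samples. We give an example in which the subset construction falls short by a power of $n$.
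\end{abstract}

\section{Introduction}
Our subject is the cost of solving the composite problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{F(w)=f(w)+g(w)\Big\},\qquad f(w)=\frac1n\sum_{i=1}^nf_i(w).
\end{equation}
Every $f_i$ is convex and $L$-smooth, $g$ is proper, closed and convex, and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu\ge1$, $w^*$ for the minimizer, and $\Delta(w)=F(w)-F(w^*)$. If each component gradient costs one unit, the cost is known. Accelerated variance reduction spends $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ units \cite{katyusha,lanzhou}, and this is essentially optimal \cite{lanzhou,ws}.

Liu and Hsieh \cite{liuhsieh} pointed out that computers do not charge in this way. In their measurements, a sequential pass is two to three times cheaper than the same number of random reads. Their method SAGA++ therefore mixes single samples with full passes, in the proportion that optimizes a convergence bound.

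Their setting has two prices, but the underlying question is much wider. The price of a batch may depend on which samples it contains, through the storage layout or the machines that must be contacted. The batch may also be chosen by the environment, with arbitrary correlations between samples. \emph{Given such a system, what is the least cost of solving \eqref{eq:problem} with any algorithm, and which batches should be used?} We answer this for every system of the kind defined in Section~\ref{sec:framework}. The results are as follows.
\begin{itemize}
\item We define two numbers $W$ and $H$ from the cost of averaging $n$ vectors. They depend only on the access model. We give a method of cost
\[
O\Big(\big(W+H\sqrt\kappa\,\log^{3/2}(2\min\{n,\kappa\})\big)\log(1/\epsilon)\Big).
\]
\item For small $\epsilon$, every randomized algorithm has cost $\Omega(W+H\sqrt\kappa)$. When the second term dominates, the bound is $\Omega(H\sqrt\kappa\log(1/\epsilon))$. The constants are universal. This lower bound is the main contribution.
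\item In the model of \cite{liuhsieh}, where a full pass costs $\eta n$, the optimum is $\eta n+\sqrt{\eta n\kappa}$ up to logarithmic factors. Two further examples show that neither the variance of a batch average nor the cost of hitting subsets of the data determines the answer in general.
\end{itemize}

\paragraph{Related Work}
Variance reduction with an arbitrary batch distribution has been analyzed for dual methods \cite{quartz} and for loopless SVRG and Katyusha \cite{qian}. These are upper bounds for particular methods, expressed through second moments of a single batch. To our knowledge, no matching lower bound for convex problems was known for general distributions or general prices. Jin et al.\ \cite{reuse} trade full passes against sample queries when fetched samples can be reused, which is a different model.

The closest lower bound is that of Woodworth and Srebro \cite{ws} for unit prices; see also \cite{ab,lanzhou}. Lower bounds under restricted access \cite{as,even,novoselov} start from Nesterov's chain \cite{nesterov} and give each link to a subset of the components. The algorithm then has to reach these subsets in order. We keep the chain but replace the subsets. To pass from linear-span methods to all algorithms we use a random rotation, in the spirit of the block Krylov reduction of Chewi et al.\ \cite{chewi}. For recent randomized lower bounds on a single quadratic, see \cite{dem,shamir}.

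Our algorithm combines known devices: the negative momentum of Katyusha \cite{katyusha}, nested snapshots \cite{snvrg}, the correction of stored values used in SAGA \cite{saga}, and bias removal by random telescoping \cite{mcleish,rhee}.

\section{Framework: Variance Reduction with Priced Batches}
\label{sec:framework}

An \emph{access model} is a finite menu of actions. Each action has a positive price and a distribution on subsets of $[n]$. Taking it means paying the price and drawing a batch $\B$ from that distribution, independently of the past. We assume that every sample appears with positive probability under some action.

After seeing $\B$, the algorithm names up to $q$ points at once. It receives the value and gradient of each $f_i$, $i\in\B$, at each of them. Here $q\ge2$ is any fixed number that does not grow with $d$, and our bounds do not depend on it. Computation, memory and access to $g$ are free. The model includes the following settings.
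\begin{itemize}
\item Single samples at price $1$: the usual incremental oracle.
\item Single samples at price $1$ and the full batch at price $\eta n$: the model behind SAGA++.
\item One deterministic action for each $\B$: an arbitrary positive price function.
\item A single action of price $1$: an arbitrary minibatch distribution, or an arbitrary law of client participation that is independent across rounds.
\end{itemize}
An algorithm has accuracy $\epsilon$ if, on every instance in every dimension, it maps the starting point $w^0\in\operatorname{dom}g$ to an output with $\E\Delta(\hat w)\le\epsilon\Delta(w^0)$. Its cost is its worst-case expected payment. Let $\OPT(\kappa,\epsilon)$ be the infimum of this cost over all randomized algorithms of accuracy $\epsilon$.

\paragraph{The cost of averaging.}
A \emph{plan} is a randomized rule that takes actions, possibly depending on the batches seen so far, and stops almost surely. Its cost is its expected payment. An \emph{estimator} is a plan that finally chooses weights $a\in\R^n$ supported on the union of its batches. The weights may be negative. For vectors $v_1,\dots,v_n$ in a Euclidean space, put
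\[
A(v)=\frac1n\sum_ia_iv_i,\qquad \bar v=\frac1n\sum_iv_i,\qquad \|v\|_n^2=\frac1n\sum_i\|v_i\|^2 .
\]
The estimator has \emph{error $p$} if $\E\|A(v)-\bar v\|^2\le p\|v\|_n^2$ for all $v$. Equivalently,
\begin{equation}\label{eq:errormatrix}
\E(a-\mathbf 1)(a-\mathbf 1)^\top\preceq pnI .
\end{equation}
Let $C(p)$ be the infimum of the costs of estimators with error $p$, and define
\begin{equation}\label{eq:WH}
W=C(0),\qquad H=\sup_{p>0}\sqrt p\,C(p).
\end{equation}
Thus $W$ is the cost of seeing every sample. Since $C(p)=0$ for $p\ge1$, we have $0<H\le W<\infty$. Estimators can be mixed, so $C(p)$ is the value of a convex problem. It involves neither the data nor $\kappa$.

\paragraph{The method.}
Algorithm~\ref{alg:main} uses unbiased estimators with errors $4^{-k}$, $k=0,1,\dots$, which Lemma~\ref{le:unbiased} supplies. We write $\Avg_k(x,y)$ for an independent run of the $k$-th one on the vectors $v_i=\nabla f_i(x)-\nabla f_i(y)$. This needs two points per action.

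Let $K\ge0$ be the least integer with $2^K\ge\min\{W/H,\,40\sqrt{(K+1)\kappa}\}$. Let $T$ be the least multiple of $2^K$ with $T\ge40\sqrt{(K+1)\kappa}$, and set
\begin{equation}\label{eq:parameters}
\alpha_k=\frac{2^{-k}}{\sum_{j=0}^K2^{-j}},\qquad
\theta=\sqrt{\frac{K+1}{96\kappa}},\qquad \gamma=\frac1{96\theta L}.
\end{equation}
The snapshot $\phi_k$ moves every $2^k$ steps. For $k<K$, the vector $\delta_k$ stores an estimate of $\nabla f(\phi_k)-\nabla f(\phi_{k+1})$.

\begin{algorithm}[ht]
\caption{One epoch of nested variance reduction}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $w^0\in\operatorname{dom}g$
\STATE $z^0=\phi_0=\dots=\phi_K=w^0$;
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE If $t>0$, then for each $k\le K$ with $2^k\mid t$, set $\phi_k$ to the average of $y^{t-2^k+1},\dots,y^t$;
\STATE For each $k<K$ with $2^k\mid t$, set $\delta_k=\Avg_k(\phi_k,\phi_{k+1})$;
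\STATE If $2^K\mid t$, compute $\delta_K=\nabla f(\phi_K)$ exactly, with a plan of cost at most $2W$;
\STATE $\bar\phi=\sum_k\alpha_k\phi_k$ and $x^t=(1-\theta)\bar\phi+\theta z^t$;
\STATE $G^t=\Avg_0(x^t,\phi_0)+\sum_{k=0}^K\delta_k$;
\STATE For each $k<K$, independently with probability $2^{-k}$, add $2^k\big(\Avg_k(\phi_k,\phi_{k+1})-\delta_k\big)$ to $G^t$;
\STATE $z^{t+1}=\mathsf{Prox}_{\gamma g}(z^t-\gamma G^t)$ and $y^{t+1}=(1-\theta)\bar\phi+\theta z^{t+1}$;
\ENDFOR
\STATE {\bfseries Output:} $\hat w=\frac1T\sum_{t=1}^Ty^t$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis and Lower Bounds}
Section~\ref{sec:upper} bounds the cost of Algorithm~\ref{alg:main}. Section~\ref{sec:instance} constructs the hard instance, and Section~\ref{sec:lower} derives the lower bound from it. All proofs are in the appendix.

\subsection{Convergence and cost analysis}
\label{sec:upper}
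The estimators that define $C(p)$ may be biased. Choosing the accuracy at random, and with it the amount of data read, removes the bias.

\begin{lemma}\label{le:unbiased}
For each integer $k\ge0$ there is an unbiased estimator with error $4^{-k}$ and cost at most $56\cdot2^kH$.
\end{lemma}

Level $k$ is called about twice in $2^k$ steps, so each level costs $O(H)$ per step. The resulting variance is controlled by the Bregman divergences
\[
D_k^t=f(\phi_k)-f(x^t)-\ip{\nabla f(x^t)}{\phi_k-x^t},
\]
where $\phi_k$ is the snapshot used at step $t$.

\begin{lemma}\label{le:variance}
Given everything computed before it, $G^t$ has mean $\nabla f(x^t)$. Moreover,
\[
\E\|G^t-\nabla f(x^t)\|^2\le48L\sum_{k=0}^K\alpha_k\E D^t_k .
\]
\end{lemma}

Pulling $x^t$ towards $\bar\phi$ produces the same weighted sum with a negative sign, and the two terms cancel.

\begin{theorem}[Upper bound]\label{th:upper}
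One epoch satisfies $\E\Delta(\hat w)\le\Delta(w^0)/2$. With $\Lambda=\log(2\min\{n,\kappa\})$, for every access model and every $\epsilon\le1/2$,
\[
\OPT(\kappa,\epsilon)=O\Big(\big(W+\Lambda^{3/2}H\sqrt\kappa\big)\log(1/\epsilon)\Big).
\]
\end{theorem}

\subsection{A hard instance: the tensor chain}
\label{sec:instance}
We want an instance that forces about $\sqrt{p\kappa}$ averaging problems of error $p$ to be solved one after another. Duality gives the first ingredient. It is a direction that carries curvature of order $p$ but is nearly invisible from any cheap set of samples.

\begin{lemma}\label{le:dual}
Let $p>0$ and $C(p)>0$. There are a unit vector $\psi\in\R^n$, vectors $u_1,\dots,u_n\in\R^n$ of norm at most $1$, and a family of subsets of $[n]$, called \emph{revealing}, such that:
\begin{enumerate}
\item[(i)] For a plan of cost $c$, the union of its batches is revealing with probability at most $c/C(p)$.
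\item[(ii)] If $\B$ is not revealing, the projection of $\psi$ on $\spn\{u_i:i\in\B\}$ has norm at most $1/8$.
\item[(iii)] $\Sigma:=\frac1n\sum_iu_iu_i^\top\succeq\frac p{64}\psi\psi^\top$.
\end{enumerate}
\end{lemma}

The projection in (ii) need not vanish, and this is the main difficulty. If each node of a chain has its own copy of $\psi$, a cheap batch exposes a vector that is slightly correlated with it. The algorithm can rescale this vector and activate the next link immediately. A threshold that ignores constant correlations would also make the solution die out after a few links. We instead let each node inherit the errors of all earlier nodes, so that the correlations multiply.

Fix an integer $h\ge1$ and let $\ell=2h+1$. Work in $\cX=\R^{\ell+1}\otimes(\R^n)^{\otimes\ell}$, where the first factor has basis $e_0,\dots,e_\ell$. We call the other factors slots $1,\dots,\ell$. Let $P_i^{(t)}$ act as $u_iu_i^\top$ on slot $t$ and as the identity on the other slots. Put $\Psi=\psi^{\otimes\ell}$ and $b=e_0\otimes\Psi$, and define
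\begin{equation}\label{eq:instance}
\begin{gathered}
Q_i=\frac14\sum_{t=1}^\ell(e_t-e_{t-1})(e_t-e_{t-1})^\top\otimes P_i^{(t)},\\
f_i(x)=\frac12\ip{x}{(I+(\kappa-1)Q_i)x}-\ip bx,\qquad g=0 .
\end{gathered}
\end{equation}
The Laplacian of a path has norm at most $4$, so $0\preceq Q_i\preceq I$. Hence each $f_i$ is $1$-strongly convex and $\kappa$-smooth. The minimizer $x^*$ of their average extends about $\sqrt{p\kappa}$ links along the chain.

\begin{lemma}\label{le:solution}
Let $\kappa\ge2$ and $\omega=\sqrt{512/(p\kappa)}$. For $0\le t\le\ell$,
\[
\ip{e_t\otimes\Psi}{x^*}\ge\frac{e^{-\omega\ell}}{\ell+1},
\qquad\text{and}\qquad
\|x^*\|^2\le\ip b{x^*}\le\frac{e^{\omega\ell}}{\ell+1}.
\]
\end{lemma}

Given batches $\B_1,\dots,\B_\tau$, a method that only forms linear combinations of gradients stays in the subspaces
\begin{equation}\label{eq:span}
\cS_0=\spn\{b\},\qquad \cS_s=\cS_{s-1}+\sum_{i\in\B_s}Q_i\cS_{s-1}.
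\end{equation}
Cut the batch sequence into \emph{phases}. A phase is complete as soon as the union of its own batches is revealing, and then the next phase begins. The following lemma is the key step. It shows that each phase advances a constant number of links, up to an exponentially small leak. No independence between batches is assumed.

\begin{lemma}\label{le:words}
Suppose $\B_1,\dots,\B_\tau$ has $m$ complete phases and $2m+1\le h/2$. Then there is $R\in(\R^n)^{\otimes\ell}$ with $\|R\|\le2^{-h}$ and $\|\Psi-R\|\le1$ such that $e_t\otimes(\Psi-R)$ is orthogonal to $\cS_\tau$ for all $t>h$.
\end{lemma}

\subsection{Lower bound for all randomized algorithms}
\label{sec:lower}
To remove the span restriction, we take many copies of the instance and rotate them. Let $o\in\R^M$ be a unit vector and $O$ an orthogonal map of $\cX\otimes\R^M$. Define $f_i^O$ by \eqref{eq:instance}, with $Q_i$ replaced by $O(Q_i\otimes I_M)O^\top$ and $b$ by $O(b\otimes o)$. The minimizer is $w^*=O(x^*\otimes o)$, and the starting point $w^0=0$ has $\Delta(0)=\ip b{x^*}/2$.

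\begin{lemma}\label{le:rotation}
Fix an algorithm of finite cost. Let $M$ be large enough and let $O$ be Haar distributed. With probability at least $3/4$, its output on $(f_i^O)$ satisfies
$\|\hat w-w^*\|\ge\frac12\dist(x^*,\cS_\tau)$,
where $\cS_\tau$ is built by \eqref{eq:span} from the batches it received.
\end{lemma}

\begin{theorem}[Lower bound]\label{th:lower}
The following hold in every access model, even if $g=0$ and each $f_i$ is a $\mu$-strongly convex quadratic.
\begin{enumerate}
\item[(a)] If $p\kappa\ge2^{18}$ and $\epsilon\le2^{-13}$, then
$\OPT(\kappa,\epsilon)\ge10^{-4}\,C(p)\sqrt{p\kappa}\,\ln(1/\epsilon)$.
\item[(b)] If $\epsilon\le1/(2n)$, then $\OPT(\kappa,\epsilon)\ge W/2$.
\end{enumerate}
\end{theorem}

Theorems~\ref{th:upper} and~\ref{th:lower} together give the characterization.

\begin{corollary}[Optimal cost in every access model]\label{co:main}
For $\epsilon\le\min\{2^{-13},1/(2n)\}$, with universal constants,
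\[
\Omega\big(W+H\sqrt\kappa\big)\le\OPT(\kappa,\epsilon)\le
O\Big(\big(W+\Lambda^{3/2}H\sqrt\kappa\big)\log(1/\epsilon)\Big).
\]
If $\kappa\ge2^{20}(W/H)^2$, then for all $\epsilon\le2^{-13}$ the ratio of $\OPT(\kappa,\epsilon)$ to $H\sqrt\kappa\log(1/\epsilon)$ lies between $\Omega(1)$ and $O(\Lambda^{3/2})$.
\end{corollary}

\section{Examples}
An estimator for each $p$ bounds $H$ from above, and a single family of vectors bounds it from below. We carry this out in three models, beginning with that of Liu and Hsieh.

\begin{proposition}[Two prices]\label{pr:two}
If a single sample has price $1$ and the full batch has price $\eta n\in[1,n]$, then $W=\eta n$ and $H=\Theta(\sqrt{\eta n})$.
\end{proposition}

On ill-conditioned problems, making full passes cheaper by a factor $\eta$ therefore reduces the optimal cost by a factor $\sqrt\eta$, up to logarithms. The case $\eta=1$ recovers $n+\sqrt{n\kappa}$.

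\begin{proposition}[Rows and columns]\label{pr:grid}
Arrange $n\ge4$ samples in a square array, and let there be one action, of price $1$. If it returns a uniformly random row, then $H\ge n^{1/4}/20$. If it returns a uniformly random row or column, then $H\le8$. In both cases $W=O(\sqrt n\log n)$.
\end{proposition}

The two distributions have the same batch size and the same marginals. In both, the average over a batch has worst-case relative variance of order one. Yet the first requires $\Omega(n^{1/4}\sqrt\kappa)$ batches, while $\widetilde O(\sqrt n+\sqrt\kappa)$ suffice for the second. The gain comes from negative weights on the samples where two batches cross.

The last example explains the need for the tensor chain. When the links are assigned to subsets $S$ of a given size, the usual argument yields about $\sqrt{\kappa|S|/n}$ links and charges for each the cost of hitting its subset.

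\begin{proposition}[Hitting subsets can be much cheaper]\label{pr:sets}
For infinitely many $n$ there is an access model with $H=\Omega(n^{1/12})$ and the following property. Every nonempty $S\subseteq[n]$ is hit at expected cost $O\big(n^{1/24}\sqrt{n/|S|}\big)$ by repeating one action that depends only on $|S|$.
\end{proposition}

In this model the subset argument gives at most $n^{1/24}\sqrt\kappa$, whereas Corollary~\ref{co:main} gives $n^{1/12}\sqrt\kappa$.

\section{Conclusions and Discussions}
For all batch prices and all batch distributions, the cost of smooth strongly convex finite-sum optimization is determined, up to logarithmic factors, by the cost of averaging. Quadratics are essentially the hardest instances. The batches to use are those that average most cheaply, and an estimate of error $4^{-k}$ should be bought about once every $2^k$ steps.

Two logarithmic gaps remain: the factor $\Lambda^{3/2}$, and the factor $\log(1/\epsilon)$ on $W$. The hard instance has very large dimension. We do not charge for finding good estimators, which may be difficult for an unstructured menu. Finally, prices have no memory in our model, so it does not cover a cache that keeps samples available for free between actions.

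\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{le:unbiased}}
Since $C(4^{-j})\le2^jH$, there is an estimator $A_j$ with error $4^{-j}$ and cost at most $2^{j+1}H$. Put $m=k+2$. Draw $N$ with $\Pr(N=j)=\pi_j=\frac23\,3^{-j}$ for $j\ge0$. Using three independent runs, return
\[
A_m(v)+\frac{A'_{m+N+1}(v)-A''_{m+N}(v)}{\pi_N}.
\]
The two terms are independent. Bounding the variance of the second by its second moment, the total variance is at most
\[
\Big(4^{-m}+\sum_{j\ge0}\pi_j^{-1}\big(2^{-m-j-1}+2^{-m-j}\big)^2\Big)\|v\|_n^2
=\frac{29}2\,4^{-m}\|v\|_n^2\le4^{-k}\|v\|_n^2 .
\]
The mean telescopes to $\lim_j\E A_j(v)=\bar v$. The cost is at most
$2^{m+1}H\big(1+3\sum_j\pi_j2^j\big)=7\cdot2^{m+1}H=56\cdot2^kH$.

\subsection{Proof of Lemma~\ref{le:variance}}
Condition on everything computed before $G^t$. For $k<K$, the sum of $\delta_k$ and its random correction has mean $\bar\delta_k:=\nabla f(\phi_k)-\nabla f(\phi_{k+1})$. The mean of $G^t$ therefore telescopes to $\nabla f(x^t)$.

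Convexity and smoothness of each $f_i$ give \cite[Theorem 2.1.5]{nesterov}
\[
\frac1n\sum_i\|\nabla f_i(\phi_k)-\nabla f_i(x^t)\|^2\le2LD_k^t .
\]
Hence $\nu_k:=\frac1n\sum_i\|\nabla f_i(\phi_k)-\nabla f_i(\phi_{k+1})\|^2\le4L(D_k^t+D_{k+1}^t)$. The random terms of $G^t$ are conditionally independent, so its conditional variance is at most
\[
2LD_0^t+\sum_{k<K}2^k\big(4^{-k}\nu_k+\|\delta_k-\bar\delta_k\|^2\big).
\]
Neither $\phi_k$ nor $\phi_{k+1}$ has moved since $\delta_k$ was last drawn. Conditioning at that earlier time gives $\E\|\delta_k-\bar\delta_k\|^2\le4^{-k}\E\nu_k$. Thus
\[
\E\|G^t-\nabla f(x^t)\|^2\le2L\,\E D_0^t+8L\sum_{k<K}2^{-k}\E(D_k^t+D_{k+1}^t)
\le24L\sum_{k=0}^K2^{-k}\E D_k^t .
\]
Finally, $2^{-k}\le2\alpha_k$.

\subsection{Proof of Theorem~\ref{th:upper}}
\emph{Parameters.} If $K\ge1$, minimality gives $2^{K-1}<\min\{W/H,40\sqrt{K\kappa}\}$. It follows in all cases that $K+1=O(\log2\kappa)$, that $T\le120\sqrt{(K+1)\kappa}$, and that $K+1\le24\kappa$. In particular $\theta\le1/2$.

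By the diagonal of \eqref{eq:errormatrix}, an estimator with error $1/(2n)$ misses any given sample with probability at most $1/2$. Independent repetitions see all samples after at most $\log_2n+3$ runs in expectation. Hence $W\le(\log_2n+3)\sqrt{2n}\,H$, and so $K+1=O(\Lambda)$.

\emph{One step.} Drop the index $t$, write $z^+=z^{t+1}$ and $y^+=y^{t+1}$, and put $\zeta=G-\nabla f(x)$. We have
\[
y^+-x=\theta(z^+-z)=(1-\theta)(\bar\phi-x)+\theta(z^+-x).
\]
Smoothness and convexity give
\begin{align*}
f(y^+)&\le(1-\theta)\sum_k\alpha_k\big(f(\phi_k)-D_k\big)
+\theta\big(f(w^*)+\ip{\nabla f(x)}{z^+-w^*}\big)+\tfrac{L\theta^2}2\|z^+-z\|^2,\\
g(y^+)&\le(1-\theta)\sum_k\alpha_kg(\phi_k)+\theta g(z^+).
\end{align*}
Optimality of the proximal step gives
\[
\ip G{z^+-w^*}+g(z^+)-g(w^*)\le\tfrac1{2\gamma}\big(\|z-w^*\|^2-\|z^+-w^*\|^2-\|z^+-z\|^2\big).
\]
We combine these with $L\theta^2/2\le\theta/(4\gamma)$ and $-\ip\zeta{z^+-z}\le\gamma\|\zeta\|^2+\|z^+-z\|^2/(4\gamma)$ to obtain
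\begin{align*}
\Delta(y^+)\le{}&(1-\theta)\sum_k\alpha_k\big(\Delta(\phi_k)-D_k\big)
+\tfrac\theta{2\gamma}\big(\|z-w^*\|^2-\|z^+-w^*\|^2\big)\\
&-\theta\ip\zeta{z-w^*}+\theta\gamma\|\zeta\|^2 .
\end{align*}
By Lemma~\ref{le:variance}, the inner product has mean zero and $\theta\gamma\E\|\zeta\|^2\le\frac12\sum_k\alpha_k\E D_k$. Since $1-\theta\ge1/2$,
\begin{equation}\label{eq:onestep}
\E\Delta(y^+)\le(1-\theta)\sum_k\alpha_k\E\Delta(\phi_k)
+\tfrac\theta{2\gamma}\E\big(\|z-w^*\|^2-\|z^+-w^*\|^2\big).
\end{equation}

\emph{One epoch.} Each value of $\phi_k$ is used for $2^k$ steps. By convexity, the sum of $\Delta(\phi_k)$ over all steps is at most $2^k\Delta(w^0)+\sum_{t=1}^T\Delta(y^t)$. Also $\sum_k\alpha_k2^k\le K+1$ and $\|w^0-w^*\|^2\le2\Delta(w^0)/\mu$. Summing \eqref{eq:onestep} yields
\[
\theta\sum_{t=1}^T\E\Delta(y^t)\le\big(K+1+96\theta^2\kappa\big)\Delta(w^0)=2(K+1)\Delta(w^0).
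\]
Therefore $\E\Delta(\hat w)\le2\sqrt{96(K+1)\kappa}\,\Delta(w^0)/T\le\Delta(w^0)/2$.

\emph{Cost.} By Lemma~\ref{le:unbiased}, an epoch costs at most $112(K+1)HT+2WT/2^K$. If $2^K\ge W/H$, the last term is at most $2HT$. Otherwise $T=2^K$ and it equals $2W$. An epoch thus costs $O(W+\Lambda^{3/2}H\sqrt\kappa)$. Run $\lceil\log_2(1/\epsilon)\rceil$ epochs, each from the previous output.

\subsection{Proof of Lemma~\ref{le:dual}}
Consider the matrices $\Gamma=\E(a-\mathbf1)(a-\mathbf1)^\top$ of all estimators with finite second moments and cost less than $C(p)$. They form a nonempty convex set. By \eqref{eq:errormatrix}, it is disjoint from the open convex set $\{\Gamma':\Gamma'\prec pnI\}$. So there is a symmetric $Z\ne0$ with
\[
\ip Z\Gamma\ge\sup_{\Gamma'\prec pnI}\ip Z{\Gamma'}
\]
for all such $\Gamma$. The supremum is finite only if $Z\succeq0$, and then it equals $pn\operatorname{tr}Z$. Normalize $\operatorname{tr}Z=n$ and take $v_1,\dots,v_n\in\R^n$ with Gram matrix $Z$. Then $\|v\|_n=1$, and each of these estimators satisfies
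\begin{equation}\label{eq:hardv}
\E\|A(v)-\bar v\|^2=\ip Z\Gamma/n^2\ge p .
\end{equation}
Call $\B$ revealing if $\dist(\bar v,\spn\{v_i:i\in\B\})^2<p$.

(i) Suppose a plan of cost $c$ ends with a revealing union with probability $\pi>c/C(p)$. Repeat it independently until this happens. By Wald's identity the cost is $c/\pi<C(p)$. On the successful union, use least-squares weights for approximating $\bar v$, fixed in advance for each subset. The squared error on $v$ is below $p$, which contradicts \eqref{eq:hardv}. In particular the empty set is not revealing, so $\|\bar v\|^2\ge p$.

(ii) Let $\psi=\bar v/\|\bar v\|$. Let $\Pi$ be the linear map that fixes $\psi^\perp$ pointwise and sends $\bar v$ to $\frac{\sqrt p}8\psi$. It is a contraction. Put $u_i=\Pi v_i/\|\Pi v_i\|$, with $u_i=0$ if $v_i=0$.

Let $\B$ be non-revealing. Every vector in $\spn\{u_i:i\in\B\}$ equals $\Pi x$ for some $x\in\spn\{v_i:i\in\B\}$. Write $x=\beta\bar v+x_\perp$ with $x_\perp\perp\psi$. Since $\B$ is not revealing, $\|x_\perp\|=\|x-\beta\bar v\|\ge|\beta|\sqrt p$. Hence
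\[
|\ip{\Pi x}\psi|=|\beta|\sqrt p/8\le\|x_\perp\|/8\le\|\Pi x\|/8 .
\]

(iii) We have $\frac1n\sum_i\|\Pi v_i\|u_i=\frac{\sqrt p}8\psi$ and $\frac1n\sum_i\|\Pi v_i\|^2\le1$. By Cauchy--Schwarz, $\frac p{64}\ip\psi y^2\le\frac1n\sum_i\ip{u_i}y^2$ for every $y$.

\subsection{Proof of Lemma~\ref{le:solution}}
By Lemma~\ref{le:dual}(iii), $\psi$ is orthogonal to the kernel of $\Sigma$. Testing (iii) on $\Sigma^+\psi$ gives $\ip\psi{\Sigma^+\psi}\le64/p$. Fix an orthonormal eigenbasis of $\Sigma$. Choose a basis vector with probability equal to its squared inner product with $\psi$, and let $\lambda$ be its eigenvalue. Then $\lambda>0$ and $\E[1/\lambda]\le64/p$. Let $\lambda_1,\dots,\lambda_\ell$ be independent copies of $\lambda$, and put
\[
r_t=\frac4{(\kappa-1)\lambda_t},\qquad\text{so that}\qquad \E r_t\le\omega^2 .
\]
In the product eigenbasis of the slots, the Hessian of $f$ is block diagonal. The block with eigenvalues $\lambda_1,\dots,\lambda_\ell$ is
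\[
\mathcal L=I+\sum_{t=1}^\ell r_t^{-1}(e_t-e_{t-1})(e_t-e_{t-1})^\top .
\]
Consequently $\ip{e_t\otimes\Psi}{x^*}=\E\ip{e_t}{\mathcal L^{-1}e_0}$.

Define scalars backwards by $x_\ell=1$ and $x_{t-1}=x_t+r_tX_t$, where $X_t=\sum_{s\ge t}x_s$ and $X_{\ell+1}=0$. For $t\ge1$, entry $t$ of $\mathcal Lx$ is $x_t-X_t+X_{t+1}=0$. Entry $0$ is $x_0+X_1=X_0$. Thus $\mathcal L^{-1}e_0=x/X_0$. Note that $x_t\ge1$ and $X_0\ge\ell+1$.

Since $r_t$ is independent of $X_t$, we have $\E x_{t-1}\le\E x_t+\omega^2\E X_t$. With $\rho=e^\omega$, backward induction gives $\E x_t\le\rho^{\ell-t}$. Indeed, the inductive step requires $1+\omega^2\rho/(\rho-1)\le\rho$, which is the inequality $\omega^2\le4\sinh^2(\omega/2)$. By Jensen's inequality,
\[
\ip{e_t\otimes\Psi}{x^*}=\E\frac{x_t}{X_0}\ge\frac1{\E X_0}\ge\frac{e^{-\omega\ell}}{\ell+1}.
\]
Also $\ip b{x^*}=\E[x_0/X_0]\le e^{\omega\ell}/(\ell+1)$. Finally, $\|x^*\|^2\le\ip b{x^*}$ because the Hessian dominates $I$.

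\subsection{Proof of Lemma~\ref{le:words}}
\emph{Step 1: only ordered words are reachable.} Call $(i_1,\dots,i_t)$ \emph{ordered at time $s$} if $i_j\in\B_{s_j}$ for some times $s_1<\dots<s_t\le s$. The empty word is always ordered. Let $\mathcal W_s$ be the span of the vectors
\begin{equation}\label{eq:generator}
e_t\otimes u_{i_1}\otimes\dots\otimes u_{i_t}\otimes z,
\end{equation}
where $0\le t\le\ell$, the word is ordered at time $s$, and $z\in(\R^n)^{\otimes(\ell-t)}$ is arbitrary. Then $b\in\mathcal W_0$.

Let $i\in\B_s$ and apply $Q_i$ to a vector \eqref{eq:generator} of $\mathcal W_{s-1}$. Only terms $t$ and $t+1$ of the sum in \eqref{eq:instance} contribute, when they exist.
\begin{itemize}
\item Term $t$ puts $u_i$ in slot $t$. It produces position $t$ with word $(i_1,\dots,i_{t-1},i)$, and position $t-1$ with word $(i_1,\dots,i_{t-1})$.
\item Term $t+1$ puts $u_i$ in slot $t+1$. It produces position $t+1$ with word $(i_1,\dots,i_t,i)$, and position $t$ with word $(i_1,\dots,i_t)$.
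\end{itemize}
All these words are ordered at time $s$. By induction, $\cS_s\subseteq\mathcal W_s$.

\emph{Step 2: an orthogonal expansion of $\psi^{\otimes h}$.} Split each complete phase into two groups: all its batches except the last, and the last batch alone. Call the first group \emph{blind} and the second a \emph{singleton}. The final incomplete phase is one more blind group. Blind groups may be empty. This gives $J=2m+1\le h/2$ consecutive groups, and the union of the batches in a blind group is not revealing.

If group $j$ is blind, let $\xi_j$ be the projection of $\psi$ on the span of the $u_i$ from its batches. If it is a singleton, or if $j>J$, let $\xi_j=0$. Put $y_j=\psi-\xi_j$. Then $y_j\perp\xi_j$ and $\|y_j\|\le1$, and $\|\xi_j\|\le1/8$ by Lemma~\ref{le:dual}(ii).

For $\sigma\in\{0,1\}^h$, let $|\sigma|$ be its number of ones and let $j(t)=1+\sum_{r<t}\sigma_r$. Define
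\[
\Psi_\sigma=\zeta_1\otimes\dots\otimes\zeta_h,\qquad
\zeta_t=\begin{cases}y_{j(t)}&\text{if }\sigma_t=1,\\ \xi_{j(t)}&\text{if }\sigma_t=0.\end{cases}
\]
Summing over $\sigma_h$, then $\sigma_{h-1}$, and so on, gives $\sum_\sigma\Psi_\sigma=\psi^{\otimes h}$. The terms are mutually orthogonal, because at the first place where two strings differ, their factors are $y_j$ and $\xi_j$ with the same $j$.

\emph{Step 3: terms with many ones annihilate long words.} Let $|\sigma|\ge J$, and let $(i_1,\dots,i_{h+1})$ be ordered with times $s_1<\dots<s_{h+1}\le\tau$. We claim that $\Psi_\sigma\perp u_{i_1}\otimes\dots\otimes u_{i_h}$.

Suppose not, so that $\ip{\zeta_t}{u_{i_t}}\ne0$ for all $t\le h$. Let $k(t)$ be the index of the group containing time $s_t$. It is nondecreasing in $t$. We show by induction that $k(t)\ge j(t)$ for $t\le h+1$. This holds for $t=1$. The inductive step is immediate if $\sigma_t=0$ or $k(t)>j(t)$. In the remaining case, $\sigma_t=1$ and $k(t)=j(t)$. This group cannot be blind, since then $\zeta_t=y_{j(t)}$ would be orthogonal to $u_{i_t}$. It is therefore a singleton, and $s_{t+1}>s_t$ forces $k(t+1)\ge k(t)+1=j(t+1)$.

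We conclude that $k(h+1)\ge1+|\sigma|>J$, which is impossible. This proves the claim.

\emph{Step 4: the other terms are small.} Put $R=\sum_{|\sigma|<J}\Psi_\sigma\otimes\psi^{\otimes(\ell-h)}$. By Steps 1 and 3, $e_t\otimes(\Psi-R)\perp\cS_\tau$ for $t>h$. Orthogonality of the expansion gives $\|\Psi-R\|\le1$. Each term of $R$ has at least $h/2$ factors of norm at most $1/8$, so $\|R\|^2\le2^h8^{-h}=4^{-h}$.

\subsection{Proof of Lemma~\ref{le:rotation}}
Prices are bounded away from zero. By Markov's inequality there is $n_0$, independent of $M$, such that with probability at least $7/8$ the algorithm names at most $n_0$ points, counting its output. We follow it for at most $n_0$ points. Let $N=\dim\cX$ and identify $\cX\otimes\R^M$ with the $N\times M$ matrices.

We maintain the current subspace $\cS$ from \eqref{eq:span} and a subspace $V\subseteq\R^M$, initially zero. We disclose the restriction of $O$ to
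\[
\cK=\cS\otimes o+\cX\otimes V .
\]
Given the disclosed data, the algorithm's coins and the batches so far, $O$ maps $\cK^\perp$ onto $(O\cK)^\perp$ by a uniformly random isometry. By invariance of Haar measure, this property persists whenever we disclose the image or preimage of a vector determined by the past. All disclosures below are of this kind.

When the algorithm names a point $w$, let $w'$ be its component orthogonal to $O\cK$. Disclose the matrix $O^\top w'$, add its row space to $V$, and disclose $O$ on the enlarged $\cK$. Now $O^\top w$ is known and lies in $\cK$. After all the points of an action have been treated, update $\cS$ by \eqref{eq:span} and disclose $O$ on the new $\cK$. For $i$ in the batch, $Q_i\otimes I_M$ maps the old $\cK$ into the new one. Hence all returned values and gradients are functions of the disclosed data. The output is treated as one more point.

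We show that $V$ stays almost orthogonal to $o$. Let $P_V$ be the projection on $V$, and let $o'$ be the unit vector along $o-P_Vo$. Then
\[
\cK^\perp=(\cS^\perp\otimes o')\oplus\big(\cX\otimes(V+\R o)^\perp\big).
\]
If $w'\ne0$, the direction of $O^\top w'$ is uniform in $\cK^\perp$. Its row space is thus distributed as that of $\xi o'^\top+\Xi$, where $\xi$ is standard Gaussian in $\cS^\perp$ and $\Xi$ has $N$ independent standard Gaussian rows in $(V+\R o)^\perp$.

This row space is orthogonal to $V$. Its elements are $\ip\xi\beta o'+\Xi^\top\beta$ for $\beta\in\R^N$. Such an element has norm at least $\sigma_{\min}(\Xi)\|\beta\|$, and its inner product with $o$ is at most $\|\xi\|\|\beta\|$ in absolute value. So $\|P_Vo\|^2$ grows by at most $\|\xi\|^2/\sigma_{\min}(\Xi)^2$.

Here $\E\|\xi\|^2\le N$ and $\dim V\le Nn_0$, while $\Xi\Xi^\top/M\to I_N$ in probability as $M\to\infty$. For large $M$, each increment therefore exceeds $1/(2n_0)$ with conditional probability at most $1/(8n_0)$. Altogether, with probability at least $3/4$, we end with $O^\top\hat w\in\cK$ and $\|P_Vo\|^2\le1/2$.

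On this event, let $Y$ be any unit vector orthogonal to $\cS_\tau$. Then $Y\otimes o'\perp\cK$, so
\[
\|\hat w-w^*\|\ge|\ip{Y\otimes o'}{x^*\otimes o}|
=|\ip Y{x^*}|\,\|o-P_Vo\|\ge\tfrac12|\ip Y{x^*}| .
\]
Maximizing over $Y$ completes the proof.

\subsection{Proof of Theorem~\ref{th:lower}}
(a) We may assume $C(p)>0$. Then $p<1$, so $\kappa\ge2$. Also $\omega=\sqrt{512/(p\kappa)}\le1/20$. Choose
\[
h=\Big\lfloor\frac{\ln(1/\epsilon)}{18\omega}\Big\rfloor,
\qquad\text{so that}\qquad
h\ge10,\quad h\ge\frac{\ln(1/\epsilon)}{20\omega},\quad \ell=2h+1\le3h .
\]
Suppose an algorithm has cost at most $hC(p)/20$. Run it on the random instance of Lemma~\ref{le:rotation}.

Condition on $O$ and on the history at the start of a phase. Until the phase is complete or the algorithm stops, the algorithm acts as a plan. By Lemma~\ref{le:dual}(i), the conditional probability of completing the phase is at most the conditional expected payment in it, divided by $C(p)$. Summing over phases, the number $m$ of complete phases has $\E m\le h/20$.

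Thus $m\le h/5$ with probability at least $3/4$, and then $2m+1\le h/2$. With probability at least $1/2$, the conclusions of Lemmas~\ref{le:words} and~\ref{le:rotation} both hold. On this event put
\[
Y=\frac1{\sqrt{h+1}}\sum_{t=h+1}^\ell e_t\otimes(\Psi-R).
\]
Then $\|Y\|\le1$ and $Y\perp\cS_\tau$. By Lemma~\ref{le:solution} and $\ell+1=2(h+1)$,
\[
\dist(x^*,\cS_\tau)\ge\ip Y{x^*}
\ge\frac{e^{-\omega\ell}}{\sqrt{h+1}}\Big(\frac12-2^{-h}e^{3\omega\ell/2}\Big)
\ge\frac{e^{-\omega\ell}}{4\sqrt{h+1}} .
\]
The last step uses $3\omega\ell/2\le0.225h$ and $h\ge10$. Strong convexity and Lemma~\ref{le:rotation} give
\[
\Delta(\hat w)\ge\frac{e^{-2\omega\ell}}{128(h+1)},
\qquad\text{whereas}\qquad
\Delta(0)=\frac{\ip b{x^*}}2\le\frac{e^{\omega\ell}}{4(h+1)} .
\]
Averaging over $O$ as well,
\[
\frac{\E\Delta(\hat w)}{\Delta(0)}\ge\frac{e^{-3\omega\ell}}{64}\ge\frac{e^{-9\omega h}}{64}\ge\frac{\sqrt\epsilon}{64}>\epsilon .
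\]
So the algorithm fails to have accuracy $\epsilon$ for some $O$. Therefore
\[
\OPT(\kappa,\epsilon)\ge\frac{hC(p)}{20}\ge\frac{C(p)\ln(1/\epsilon)}{400\,\omega}
\ge10^{-4}\,C(p)\sqrt{p\kappa}\,\ln(1/\epsilon).
\]

(b) On $\R^n$, take $f_i(w)=\frac12\|w\|^2-n\sigma_iw_i$ with independent uniform signs $\sigma_i$. Then $\Delta(w)=\frac12\|w-\sigma\|^2$ and $\Delta(0)=n/2$. Given the transcript, the sign of an unseen sample is still uniform, so it contributes at least $1/2$ to the expected gap. An algorithm of accuracy $1/(2n)$ must therefore see all samples with probability at least $1/2$. Together with the random signs, this algorithm is a plan. Repeating it until one run sees all samples at most doubles its cost. Hence $W\le2\,\OPT(\kappa,\epsilon)$.

\subsection{Proof of Corollary~\ref{co:main}}
The upper bounds follow from Theorem~\ref{th:upper}. Choose $p$ with $\sqrt p\,C(p)\ge H/2$. Since $C(p)\le W$, we have $p\ge H^2/(4W^2)$. If $\kappa\ge2^{20}(W/H)^2$, then $p\kappa\ge2^{18}$ and $W\le H\sqrt\kappa$, and Theorem~\ref{th:lower}(a) applies. Otherwise $H\sqrt\kappa<2^{10}W$, and Theorem~\ref{th:lower}(b) suffices.

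\subsection{Proof of Proposition~\ref{pr:two}}
Let $c=\eta n$. Seeing all samples takes either a full batch or $n\ge c$ single samples, so $W=c$. Averaging $\lceil1/p\rceil$ uniform samples gives error $p$. Thus $C(p)\le\min\{c,2/p\}$ and $H\le\sqrt{2c}$.

For the lower bound, take $v_i=(1,\mathbf1_{\{i\}})/\sqrt2$. If $|\B|\le c/2$, the vector $(1,-\mathbf1_\B)$ is orthogonal to every $v_i$ with $i\in\B$. Therefore
\[
\dist(\bar v,\spn\{v_i:i\in\B\})^2\ge\frac{(1-|\B|/n)^2}{2(1+|\B|)}\ge\frac1{12c}.
\]
An estimator of cost at most $c/4$ pays at most $c/2$ with probability at least $1/2$. Its mean squared error on $v$ is then at least $1/(24c)$. Hence $C(1/(25c))\ge c/4$ and $H\ge\sqrt c/20$.

\subsection{Proof of Proposition~\ref{pr:grid}}
The bound on $W$ is the coupon collector bound. For rows alone, let $v_i$ depend only on the row of $i$. The lower bound in the previous proof, with $\sqrt n$ in place of both $n$ and $c$, gives $H\ge n^{1/4}/20$.

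With rows and columns, draw batches until $t$ rows have appeared, and then until $t$ further columns have appeared, counting repetitions. This costs $4t$ and yields independent uniform rows $i_1,\dots,i_t$ and columns $j_1,\dots,j_t$. Return the average over these rows, plus the average over these columns, minus the average over their $t^2$ crossings.

Use the orthogonal (Hoeffding) decomposition $v_{ij}=\bar v+\alpha_i+\beta_j+\zeta_{ij}$. Here $\alpha$ and $\beta$ have mean zero, and every row and column of $\zeta$ has mean zero. The estimation error is $-t^{-2}\sum_{k,l}\zeta_{i_kj_l}$. Its terms are pairwise uncorrelated, so its second moment is at most $\|v\|_n^2/t^2$. For $p\le1$, taking $t=\lceil p^{-1/2}\rceil$ gives $C(p)\le8/\sqrt p$.

\subsection{Proof of Proposition~\ref{pr:sets}}
Let $r$ be a prime. Consider the incidence graph between the points and the non-vertical lines of $\mathbb F_r^2$. It has $2r^2$ vertices, is $r$-regular, and has no $4$-cycle. The samples are its $n=r^3$ edges. One action has price $1$ and returns the edges at a uniformly random vertex. The other has price $c=\lfloor\sqrt r\rfloor=\Theta(n^{1/6})$ and returns all edges.

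\emph{Averaging.} For an edge $i$, let $v_i=(1,\mathbf1_i)/\sqrt3$, where $\mathbf1_i$ is the indicator of its two endpoints. Then $\bar v=(1,r^{-2}\mathbf1)/\sqrt3$. Let $U$ be a set of at most $c$ pairwise non-adjacent vertices. The vector $(1,-\mathbf1_U)$ is orthogonal to $v_i$ for every edge $i$ that meets $U$. The squared distance from $\bar v$ to the span of these $v_i$ is therefore at least
\[
\frac{(1-|U|/r^2)^2}{3(1+|U|)}\ge\frac1{24c}.
\]
The first $c$ random vertices contain an adjacent pair with probability at most $\binom c2/(2r)\le1/4$. An estimator of cost at most $c/4$ pays $c$ or more with probability at most $1/4$. Its mean squared error on $v$ is thus at least $1/(48c)$. Hence $C(1/(49c))\ge c/4$ and $H\ge\sqrt c/28$.

\emph{Hitting.} A graph on $k$ vertices with no $4$-cycle has at most $k^{3/2}$ edges \cite{kst}. A set $S$ of $pn$ edges therefore touches at least $p^{2/3}r^2$ vertices, and the first action hits it with probability at least $p^{2/3}/2$. Choosing between the two actions according to $p$, we hit $S$ at expected cost at most
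\[
\min\{c,2p^{-2/3}\}\le c^{1/4}\big(2p^{-2/3}\big)^{3/4}\le\frac{2c^{1/4}}{\sqrt p}
=O\Big(n^{1/24}\sqrt{n/|S|}\Big).
\]

\end{document}
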